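\documentclass[12pt]{llncs}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,xspace}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\newcommand{\PLS}{\texttt{PLS}\xspace}
\newcommand{\is}{\textsc{IS}\xspace}
\newcommand{\ns}{\textsc{NashStable}\xspace}
\newcommand{\pa}{\textsc{PartyAffiliation}\xspace}
\newcommand{\oepa}{\textsc{One\-Enemy\-Party\-Affiliation}\xspace}
\newcommand{\lmc}{\textsc{LocalMaxCut}\xspace}
\newcommand{\cf}{\textsc{CircuitFlip}\xspace}
\newcommand{\votein}{\textsc{VoteIn}\xspace}
\newcommand{\voteout}{\textsc{VoteOut}\xspace}

\title{Individual stability is \PLS-complete with three coalitions, three negative edges and degree four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Every symmetric additively-separable hedonic game has an individually stable outcome. Gairing and Savani proved that finding one is \PLS-complete, using five coalitions. They asked what happens with three or four coalitions, and on graphs of bounded degree. We prove \PLS-completeness for games that have maximum degree four and three negative edges, and in which every individually stable outcome has three coalitions. All three numbers are optimal unless all of \PLS can be solved in polynomial time: the problem restricted to two coalitions was known to be tractable, and we give polynomial-time algorithms for maximum degree three and for games whose negative edges form a bipartite graph. Our construction also shows that party affiliation games with at most one enemy per player are \PLS-complete at maximum degree four. Finally, we prove that finding a vote-out stable outcome is \PLS-complete for every fixed threshold below one, which answers a further question of Gairing and Savani.
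\end{abstract}

\section{Introduction}

In a hedonic game~\cite{DG80}, players split into coalitions, and each player judges the result by the members of her own coalition. If preferences are additive and symmetric, any profitable move by one player raises the total utility. Outcomes that are stable against such moves therefore exist~\cite{BJ02}, and the question is how hard they are to find.

Gairing and Savani~\cite{GS19} answered this question for many notions of stability. Their central result concerns individual stability, where any member of a coalition may veto a newcomer. They proved \PLS-completeness first for two-party games in which each player has at most one enemy, and from this for individual stability with five coalitions. We strengthen both theorems. For individual stability we determine exactly how many coalitions, how many negative edges and how large a degree are needed for hardness, and we attain the three minimum values in the same instances.

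\subsection{The model}

A game is an undirected graph $G=(V,E,w)$ with non-zero integer edge weights, written in binary. The nodes are the players. The ends of a positive edge are \emph{friends}, and those of a negative edge are \emph{enemies}. The negative edges and their ends form the \emph{enemy graph}. An \emph{outcome} is a partition of $V$ into coalitions. A player's utility is the total weight of her edges inside her coalition.

A \emph{deviation} is a move of one player to another coalition, possibly an empty one, that strictly raises her utility. An outcome is
\begin{itemize}
\item \emph{Nash stable} if it has no deviation;
\item \emph{individually stable} if no player has a deviation to a coalition free of her enemies;
\item \emph{vote-in stable} if there is no deviation in which at least a $T_{in}$ fraction of the player's edges to the new coalition are positive;
\item \emph{vote-out stable} if there is no deviation in which at least a $T_{out}$ fraction of the player's edges inside the old coalition are negative.
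\end{itemize}
The thresholds lie in $[0,1]$, and a condition on an empty set of edges counts as satisfied. Nash-stable and vote-in stable outcomes are individually stable.

\subsection{An example}

Take three players with $w(ab)=2$, $w(bc)=3$ and $w(ac)=-1$. In the outcome $\{\{a\},\{b,c\}\}$, the only deviation is for $a$ to join the other two. Her enemy $c$ vetoes this. The outcome is thus individually stable but not Nash stable.

\subsection{Local search and the class \PLS}

The class \PLS~\cite{JPY88} consists of the local search problems in which an initial solution, the value of a solution, and a better neighbour (if there is one) are computable in polynomial time. A reduction maps instances forwards and local optima backwards, both in polynomial time. All our problems are in \PLS, with the total weight inside coalitions as the value.

An instance of \cf is a Boolean circuit computing a function $f:\{0,1\}^n\to\{0,\dots,2^n-1\}$. The task is to find an input whose value cannot be raised by flipping one bit. An instance of \lmc is a graph with positive weights, and the task is to find a cut whose weight cannot be raised by moving one node. Both problems are \PLS-complete~\cite{JPY88,SY91}.

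\subsection{Computational problems}

We use the names from~\cite{GS19}. The problems \ns, \is, \votein and \voteout ask for an outcome that is stable in the respective sense. In $k$-\is, outcomes have at most $k$ coalitions, and a player may open a new one only while there are fewer than $k$. In \pa, each player chooses one of two parties, and we seek an outcome in which nobody gains by switching. \oepa is the case in which each player has at most one enemy.

\subsection{Our results}

Our main result (Theorem~\ref{t:is}) is that \is, and $k$-\is for every $k\ge3$, are \PLS-complete on graphs of maximum degree four with three negative edges. This settles $3$-\is and $4$-\is, which were left open in~\cite{GS19}.

On the positive side, \is is solvable in polynomial time if the maximum degree is at most three (Theorem~\ref{t:cubic}) or if the enemy graph is bipartite (Proposition~\ref{p:bip}). The second case includes all games with at most two negative edges. Every fixed non-bipartite enemy graph gives a \PLS-complete problem (Corollary~\ref{c:dich}).

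We also show that \oepa is \PLS-complete at maximum degree four (Theorem~\ref{t:oepa}). Lastly, \voteout is \PLS-complete for every fixed $T_{out}<1$ (Theorem~\ref{t:voteout}). In~\cite{GS19} this was proved only for a variant in which the number of coalitions is capped in advance. Table~\ref{tab} lists the resulting boundaries.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Problem and parameter & Polynomial time & \PLS-complete\\
\hline\hline
$k$-\is, number of coalitions & $2$ \cite{GS19} & $3$ (Theorem~\ref{t:is})\\
\is, negative edges & $2$ (Proposition~\ref{p:bip}) & $3$ (Theorem~\ref{t:is})\\
\is, degree & $3$ (Theorem~\ref{t:cubic}) & $4$ (Theorem~\ref{t:is})\\
One-enemy party affiliation, degree & $3$ (\cite{Pol95}, Section~\ref{s:oepa}) & $4$ (Theorem~\ref{t:oepa})\\
\voteout, threshold & $1$ \cite{GS19} & $<1$ (Theorem~\ref{t:voteout})\\
\hline
\end{tabular}
\medskip
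\caption{The boundaries of tractability. The first three hardness results hold simultaneously.}
\label{tab}
\end{table}

\subsection{Related work}

The closest work is~\cite{GS19}, whose hardness results give no bound on the degree. We take two ideas from it: supernodes that name the coalitions, and the use of a third coalition to negate a bit with positive edges only. Hanaka et al.~\cite{HKMO19} proved that \ns is \PLS-complete at maximum degree seven, and we use their device of extending supernodes into paths. Their instances have one negative edge, so \is is easy on them. Theorem~\ref{t:is} also lowers their degree bound to four.

For \lmc, Poljak~\cite{Pol95} proved polynomial convergence on cubic graphs by passing to small equivalent weights. We follow this strategy, but have to preserve more inequalities, since the three neighbours of a player may lie in three coalitions. Monien and Tscheuschner~\cite{MT10} introduced circuits of degree four that look at some nodes and bias others. Els\"asser and Tscheuschner~\cite{ET11} used them to prove \PLS-completeness at degree five. Lemma~\ref{l:circuit} is a version of this tool.

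The reductions in~\cite{Kre89,SY91,ET11,GS19} pass a solution back and forth between two copies of a circuit, resetting one copy to free its inputs. We keep the idea of a reset, but use one storage gadget for each bit of the objective value. Its control mechanism resembles the handshakes of asynchronous circuits~\cite{MB59}.

Our key technical result concerns a game in which players only want to agree with their neighbours. Lolakapuri et al.~\cite{LBNPD19} proved \PLS-hardness for such games over a twelve-point metric with distances one and two. Our game has three points at equal distance. Its global optimisation version is the minimum three-terminal cut problem, which is NP-hard~\cite{DJPSY94}.

\subsection{Outline of the paper}

Section~\ref{s:pins} relates hedonic games to a colouring game, and Section~\ref{s:key} proves that this game is hard. Section~\ref{s:is} contains the results on individual stability. Sections~\ref{s:oepa} and~\ref{s:vote} treat party affiliation and vote-out stability, and Section~\ref{s:open} lists open problems.

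\section{Restricting the number of coalitions to three}
\label{s:pins}

A \emph{pinned graph} is a graph with positive edge weights in which some nodes of degree one, the \emph{pins}, have fixed colours in $\{0,1,2\}$. The other nodes are \emph{free}. A colouring gives each free node a colour from some set $K\supseteq\{0,1,2\}$. We write $v=c$ if $v$ has colour $c$. The \emph{support} of a colour at $v$ is the total weight of the edges from $v$ to nodes of that colour. A colouring is \emph{stable} if every free node has a colour of maximum support.

We turn a pinned graph $G$ into a hedonic game $\Gamma(G)$. Let $Q$ be the number of pins, and let $W$ exceed the total weight of $G$. Add three \emph{supernodes} $s_0,s_1,s_2$ and join each pair by an edge of weight $-(Q+1)W$. Arrange the pins of colour $c$ on a path starting at $s_c$, whose $h$-th edge has weight $(Q-h+1)W$. If $G$ has maximum degree four, then so does $\Gamma(G)$.

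\begin{lemma}
\label{l:pins}
In a solution of \is, or of $k$-\is with $k\ge3$, on $\Gamma(G)$, the supernodes lie in different coalitions. Regard the coalitions as colours, and call that of $s_c$ colour $c$. This gives a stable colouring of $G$.
\end{lemma}

\begin{proof}
If two supernodes are together, both have negative utility. There is then an available coalition, possibly empty, without a supernode, and either of them can deviate to it. So the supernodes are separated.

No other player has an enemy, so no other player is ever vetoed. The edge from a pin towards her supernode outweighs her other edges together. By induction along the paths, each pin is in the coalition of her supernode. Each free node is in a coalition of maximum support.
\end{proof}

\section{Key technical result: stable colourings at degree four}
\label{s:key}

\begin{theorem}
\label{t:key}
Given an instance of \cf, one can construct in polynomial time a pinned graph of maximum degree four with the following property. For any colour set $K\supseteq\{0,1,2\}$, every stable colouring uses only the colours $0,1,2$, and a local optimum of the instance can be computed from it in polynomial time.
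\end{theorem}

The proof occupies the rest of this section. Its main gadget is a \emph{latch} for a formula. A latch receives a suggested assignment through very light edges. If the suggestion satisfies the formula, the latch must display some satisfying assignment on nodes with much heavier edges. Because of this gap, the suggestions can be computed from what the latches display.

We use rational weights and scale them to integers at the end. Every free node $v$ is assigned a \emph{palette} $P(v)$, a two-element subset of $\{0,1,2\}$, which is $\{0,1\}$ unless stated otherwise. Palettes are not constraints; we shall prove that stable colourings respect them. A \emph{$c$-pin of weight $w$} at $v$ is an edge of weight $w$ from $v$ to a new pin of colour $c$.

\subsection{Wires, circuits and rotors}

\begin{lemma}
\label{l:wire}
Let $s,t$ be nodes, let $\varphi:P(s)\to P(t)$ be a bijection, and let $\alpha>\beta>0$. One can join $s$ to $t$ by a path $s,v_1,\dots,v_k,t$ with $2\le k\le5$, first edge of weight $\alpha$, last edge of weight $\beta$, and two pins at each $v_i$, such that $P(v_1)=P(s)$, $P(v_k)=P(t)$, and in every stable colouring:
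\begin{itemize}
\item[(a)] each $v_i$ has a colour in her palette;
\item[(b)] if $s$ has a colour in her palette, then $v_1=s$ and $v_k=\varphi(s)$.
\end{itemize}
\end{lemma}

\begin{proof}
Between any two palettes there is a unique bijection that fixes their common colours. Composing these bijections along $\{0,1\},\{1,2\},\{0,2\},\{0,1\}$ swaps $0$ and $1$, and likewise from any other starting palette. By including or omitting such a round, we can choose the palettes of $v_1,\dots,v_k$ so that the composition is $\varphi$. Put $v_0=s$ and $v_{k+1}=t$. Label the two colours of each $P(v_i)$ by $\pm1$ so that the bijections between consecutive palettes preserve labels. Let $\sigma_i$ be the label of the colour of $v_i$.

Let $w_i$ be the weight of $v_iv_{i+1}$, and suppose both ends respect their palettes. If the palettes are equal, the edge contributes $\frac{w_i}2(1+\sigma_i\sigma_{i+1})$ to the support of each end's own colour. If they share one colour, with label $\theta$, it contributes $\frac{w_i}4(1+\theta\sigma_i)(1+\theta\sigma_{i+1})$. In either case this is $J_i\sigma_i\sigma_{i+1}$ plus affine terms, where $J_i$ is $w_i/2$ or $w_i/4$. Choose the weights so that
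\[
\alpha/2=J_0>J_1>\dots>J_k=\beta/2 .
\]
For $1\le i\le k$, give $v_i$ a pin for each colour of her palette, both heavier than $w_{i-1}+w_i$. This yields (a). Choose the difference of the two pin weights to cancel the terms linear in $\sigma_i$. Then $v_i$ maximises $\sigma_i(J_{i-1}\sigma_{i-1}+J_i\sigma_{i+1})$, where we put $\sigma_{k+1}=0$ if $t$ is outside her palette. Hence $\sigma_i=\sigma_{i-1}$, which yields (b).
\end{proof}

We call this path a \emph{wire}. It \emph{holds} $s$ with $\alpha$, meaning that it adds $\alpha$ to the support of her current colour, and it \emph{biases} $t$ to $\varphi(s)$ with $\beta$. Between equal palettes, $\varphi$ is the identity unless we call the wire \emph{swapping}.

A \emph{copy node} has one incoming wire, of bias $\beta$, and at most two outgoing wires, of total hold less than $\beta$. An \emph{OR node} has two incoming wires of bias $\beta$ each, a $1$-pin of weight $\beta$, and one outgoing wire of hold less than $\beta$. All neighbours of such a node have colours in her palette, and hence so does she. A copy node takes the incoming value. An OR node takes the disjunction of the incoming values, since that colour has support at least $2\beta$ and the other has less.

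\begin{lemma}
\label{l:circuit}
Consider a Boolean circuit whose inputs are assigned to nodes with palette $\{0,1\}$, and each of whose outputs selects a colour in the palette of a target node. For $\varepsilon>0$ one can compute $\rho\in(0,\varepsilon]$, with $\log(\varepsilon/\rho)$ linear in the size of the circuit, such that for each $\beta\in(0,\rho]$ there is a gadget of maximum degree four with the following properties. It meets the rest of the graph in at most one wire of hold $\varepsilon$ at each input and one wire of bias $\beta$ at each target. In every stable colouring in which the inputs respect their palettes, it biases the targets to the colours selected by the circuit.
\end{lemma}

\begin{proof}
Build the circuit from OR nodes, copy nodes for fan-out, and swapping wires for negation. Number these nodes $1,\dots,L$ in topological order. Let wires enter node $i$ with bias $\varepsilon4^{-i}$ and leave it with hold $\varepsilon4^{-i}/3$. With $\rho=\varepsilon4^{-L-1}$, the hold of every wire exceeds its bias, so Lemma~\ref{l:wire} applies.
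\end{proof}

We say that the circuit \emph{looks at} its inputs. As in~\cite{ET11}, one wire at a node suffices for polynomially many circuits to look at her: a first circuit writes her colour onto new copy nodes, and the others look at these with a sufficiently small hold.

Next we describe two ways for a circuit to \emph{steer} a node $v$ with \emph{strength} $\tau$ towards a colour of $P(v)$, called her \emph{command}. \emph{Direct} steering is a wire of bias $\tau$. Steering by a \emph{rotor} uses two new nodes $v',v''$ with palette $P(v)$ and three wires:
\[
\begin{array}{l|ccc}
 & v''\to v & \quad v\to v'\quad & v'\to v''\text{ (swapping)}\\
\hline
\text{hold} & R+5\tau & R+3\tau & R+\tau\\
\text{bias} & R+4\tau & R+2\tau & R
\end{array}
\]
Here $R$ exceeds the total weight of the other edges of $v$. The circuit biases $v''$ to the command with $6\tau$. One further wire, of hold at most $\tau/2$, may look at $v'$. A rotor uses only two edges at $v$, yet it does the work of two heavy pins and a steering wire. This saving is what keeps the degree at four.

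\begin{lemma}
\label{l:steer}
In every stable colouring, a node $v$ with a rotor respects her palette, and $v'=v$. If a node steered in either way respects her palette but differs from her command, then her non-steering edges support her current colour by at least $\tau$ more than her command.
\end{lemma}

\begin{proof}
For direct steering this is immediate. With a rotor, some colour of $P(v)$ has support above $R$ at $v$, and every colour outside $P(v)$ has less than $R$. All neighbours of $v'$ and $v''$ have colours in $P(v)$, and $v'$ is a copy node. Suppose $v$ differs from her command $c$. Then both wires entering $v''$ bias her to $c$, with a total of $R+6\tau>R+5\tau$, so $v''=c$. At $v$ the rotor therefore gives $R+4\tau$ to $c$ and $R+3\tau$ to the current colour. The other edges must make up the difference.
\end{proof}

\subsection{The construction}

Let $f$ be the \cf instance. For $0\le j\le n$, let $f_j(u)=\lfloor f(u)/2^{n-j}\rfloor$ be the number formed by the $j$ leading bits of $f(u)$. For $1\le j\le n$, take a circuit that tests whether $f_j(u)>f_j(z)$. Encode it in the standard way as a CNF formula $F_j(z,x)$, where $x$ consists of the $n$ bits of $u$ followed by one variable per gate. Thus $F_j(z,x)$ holds if and only if the gate values are correct and $f_j(u)>f_j(z)$.

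We build one latch for each $F_j$. Latch $j$ has $n$ output nodes, whose colours form a string $o_j$. We also add $n$ nodes, each with a $0$-pin of weight $2$ and looked at with hold $1$, which give $o_0=0^n$. The following strings are computed from $o_0,\dots,o_n$ by circuits of polynomial size, with ties broken in a fixed way:
\begin{itemize}
\item $u_j$ is the string of largest value among $o_0,\dots,o_j$;
\item $y$ is the string of largest value among the $n$ neighbours of $u_n$;
\item $y_j$ is $y$ followed by the gate values of the test $f_j(y)>f_j(u_{j-1})$.
\end{itemize}
Latch $j$ works with $z=u_{j-1}$, and $y_j$ is its suggestion. We now describe it. Its weights depend on a number $H=H_j$ and on numbers $\tau,\kappa,\tau',\delta$ common to all latches. These are fixed afterwards, with $\kappa\le H/3$.

\paragraph{Type 1: Checks.}
A \emph{check} for a literal is a node with an \emph{entry} edge, at most one outgoing wire, a $0$-pin of weight $H+\delta$, and an edge of weight $H$ to a node called her \emph{port}. For a literal of $z$, a circuit looks at $o_0,\dots,o_{j-1}$ and biases the check with $H$ to the value of the literal at $u_{j-1}$. The port is the last inner node of this wire. The ports for literals of $x$ belong to type~4.

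\paragraph{Type 2: The track.}
For each occurrence of a literal $\ell$ in $F_j$ there is a \emph{test}. It consists of a node $d$, called a \emph{fork}, a check $p$ for $\ell$, and a check $q$ for $\neg\ell$. The entry edges of these checks are $dp$ and $dq$. There are also a \emph{motor} $m$ and an \emph{accept node} $a$. To \emph{merge} nodes means to form their disjunction by a binary tree of OR nodes and wires; a single node is its own merge. Order the clauses and the tests within each clause, and add the following wires.
\begin{itemize}
\item The motor is wired to the first fork of the first clause.
\item Within a clause, the node $q$ of each test but the last is wired to the next fork.
\item The nodes $p$ of a clause are merged. The result is wired to the first fork of the next clause, or to $a$ after the last clause.
\item The last nodes $q$ of all clauses are merged. The result, denoted by $r$, is returned to $m$ by a swapping wire.
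\end{itemize}
Without the returning wire, and with entry edges directed away from the forks, this network is acyclic. Number the motor, forks, checks, OR nodes and accept node $0,\dots,L$ in topological order, starting with $m$. As the target of the returning wire, $m$ has number $L+1$. Choose equally spaced numbers
\[
\frac{H+\kappa}3=\alpha_0>\beta_1>\alpha_1>\dots>\beta_L>\alpha_L>\beta_{L+1}=\frac H3 .
\]
The wires above leave node $i$ with hold $\alpha_i$ and enter it with bias $\beta_i$. If node $i$ is a fork, her edges to her two checks have weight $\alpha_i$, and she has a $1$-pin of weight $\alpha_i$. All the $\alpha_i$ and $\beta_i$ are less than $H/2$.

\paragraph{Type 3: Readers.}
For each variable of $x$, both of its literals get one more check, called a \emph{reader}. A circuit looks at $a$ with hold $H/6$ and biases every reader to the colour of $a$, with some $\rho_j\le H/6$. The last edges of these wires are the entry edges. The output nodes of the latch are the readers of the positive literals of the first $n$ variables. They are looked at with hold $\rho_j/2$.

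\paragraph{Type 4: Registers.}
Consider a variable $x_i$. Its two literals have the same number $N$ of checks. We build a tree with these checks as leaves, and with a root that we also call $x_i$. Two paths $c_1,\dots,c_N$ and $\bar c_1,\dots,\bar c_N$ hang from the root. On both, the edge from the $h$-th node to her parent has weight $(N-h+1)(H+\delta)$.

The node $c_h$ is the port of the $h$-th check for $x_i$. The node $\bar c_h$ is joined to the $h$-th check for $\neg x_i$ by a path through three new nodes $e_1,e_2,e_3$, in this order, whose four edges have weight $H$. Thus $e_3$ is the port. The node $e_1$ has a $1$-pin of weight $H+\delta$. The palette of each non-root node consists of a \emph{resting} and an \emph{active} colour:
\[
\begin{array}{l|cccccc}
 & \ c_h\ & \ \bar c_h\ & \ e_1\ & \ e_2\ & \ e_3\ & \text{check}\\
\hline
\text{resting} & 0&1&1&2&2&0\\
\text{active} & 1&0&0&0&1&1
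\end{array}
\]
The subtrees at $c_1$ and $\bar c_1$ are the \emph{sides} of the literals $x_i$ and $\neg x_i$. The root counts as active for the side whose literal her colour makes true, and as resting for the other. Tree nodes other than the root and the checks are \emph{internal}. From now on $x$ denotes the string of root colours.

\paragraph{Type 5: Control.}
Three circuits complete the construction.
\begin{itemize}
\item[(i)] The first looks at $o_0,\dots,o_n$. It steers each root of latch $j$ towards the corresponding bit of $y_j$, by a rotor of strength $\tau$.
\item[(ii)] The second looks at $o_0,\dots,o_n$ and at the roots, the latter through the nodes $x_i'$ of their rotors. It biases the motor of latch $j$ with $\kappa$, to $1$ if $x=y_j$ and to $0$ otherwise.
\item[(iii)] The third looks at the roots in the same way, and at the motors with hold at most $\kappa/3$. It steers every internal node with strength $\tau'$, using rotors for the nodes $e_2,e_3$ and direct steering for the others. On the side of a literal $\ell$, the command is the active colour if $\ell$ is true at $x$ and $m=1$. Otherwise it is the resting colour.
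\end{itemize}

\paragraph{Choice of weights.}
We fix the parameters in the following order, so that each depends only on earlier ones.
\begin{enumerate}
\item For $j=1,\dots,n$ in turn, let $H_j$ be the number $\rho$ that Lemma~\ref{l:circuit} gives for the type~1 circuit of latch $j$. This determines $\rho_j$, and so the hold with which $o_j$ is looked at.
\item Choose $\tau$ so that circuit (i) can supply the bias $6\tau$.
\item Choose $\kappa\le\min_jH_j/3$ so that circuit (ii) can supply the bias $\kappa$. This determines the $\alpha_i$ and $\beta_i$ on every track.
\item Choose $\tau'$ so that circuit (iii) can supply the bias $6\tau'$.
\item At every check, the weight of the entry edge exceeds the hold of the outgoing wire (zero if there is none). Choose $\delta>0$ smaller than all these differences and smaller than $\tau'$.
\item Choose the number $R$ of each rotor.
\end{enumerate}
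There are $O(n)$ successive applications of Lemma~\ref{l:circuit}, each to a circuit of polynomial size. Hence the graph has polynomial size and all weights have polynomially many bits.

The maximum degree is four. A fork has a wire, a pin and two checks. A motor has two track wires and two control wires. A node $c_h$ or $\bar c_h$ has at most three tree edges and a steering wire. A node $e_1$ has two tree edges, a pin and a steering wire. The roots and the nodes $e_2,e_3$ have two tree edges and a rotor. For all other nodes the bound is part of their definition.

\subsection{Properties of stable colourings}

Fix a stable colouring. All lemmas in this subsection refer to it.

\begin{lemma}
\label{l:palette}
Every free node respects her palette.
\end{lemma}

\begin{proof}
This holds for the inner nodes of wires by Lemma~\ref{l:wire}. It follows for every node attached only to wires and to pins from her palette. It holds for the roots and the nodes $e_2,e_3$ by Lemma~\ref{l:steer}.

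For $c_h$ and $\bar c_h$ we use induction on $h$. Only the children can have colours outside $\{0,1\}$, and the edge to the parent is heavier, by $\delta$, than the edges to the children together. At $e_1$, only the child can have such a colour, and the pin is heavier than the edge to the child.

At a check whose port has palette $\{0,1\}$, only the entry edge can support another colour, and the pin is heavier. Each test contains such a check. So a fork with number $i$ has three edges of weight at least $\alpha_i$ to nodes coloured $0$ or $1$. Two of these nodes agree, and they outweigh the fourth edge, of weight $\alpha_i$. Hence forks respect their palettes. At each remaining check, only the port can now be outside $\{0,1\}$, and again the pin is heavier.
\end{proof}

In particular, all wires and circuits work as described.

\begin{lemma}
\label{l:track}
(a) A check has colour $1$ if and only if her port and the other end of her entry edge both have colour $1$.\\
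(b) If one of the checks of a fork has colour $0$, the fork takes her incoming value.\\
(c) If circuit (ii) biases a motor to $\neg r$, then $m=\neg r$.
\end{lemma}

\begin{proof}
(a) If the port does not have colour $1$, that colour has support less than $H/2+H/2$, which is less than the weight of the pin. If the port has colour $1$, the port and the pin cancel up to $\delta$. The entry edge then decides, since it exceeds the hold by more than $\delta$.

(b) Let the fork have number $i$. The incoming value is supported by the wire, and also by the pin or by the check of colour $0$. Its support is at least $\beta_i+\alpha_i$, while the other colour has at most $2\alpha_i$.

(c) The colour $\neg r$ has support at least $H/3+\kappa$. The other colour has at most $\alpha_0+\kappa/3=H/3+2\kappa/3$.
\end{proof}

\begin{lemma}
\label{l:register}
In latch $j$, let $\ell$ be a literal of a variable of $x$.\\
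(a) If $\ell$ is false at $x$, no port for $\ell$ has colour $1$.\\
(b) If $\ell$ is true at $x$ and $m=1$, all ports for $\ell$ have colour $1$.\\
(c) If $m=0$ and all checks of the latch have colour $0$, then $x=y_j$.
\end{lemma}

\begin{proof}
For an internal node $v$, let $g(v)$ be the support of her active colour minus that of her resting colour, counting only tree edges and her pin, if any. Let $w$ be the weight of the edge to her parent. Let $A=1$ if the parent rests and $A=0$ otherwise, and let $B$ be the total weight of her edges to active children. The table of colours gives
\[
g(v)=\begin{cases}
\delta+2B-2wA & \text{for } c_h \text{ and } \bar c_h, \text{ where } B\le w-\delta,\\
-\delta+B-2HA & \text{for } e_1, \text{ where } B\le H,\\
B-HA & \text{for } e_2 \text{ and } e_3, \text{ where } B\le H.
\end{cases}
\]
In all cases, $g(v)\ge-\delta$ if $A=0$, and $g(v)\le\delta$ if $A=1$ or $B=0$. Since $\delta<\tau'$, Lemma~\ref{l:steer} gives two rules. A node commanded to be active is active if her parent is. A node commanded to rest does so if her parent rests or if all her children rest.

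In (a), induction from the root shows that all internal nodes on the side of $\ell$ rest. Resting ports have colour $0$ or $2$. In (b), the same induction shows that they are all active, and active ports have colour $1$. In (c), induction from the leaves shows that all internal nodes rest. Each root then has tree neighbours $c_1=0$ and $\bar c_1=1$, along edges of equal weight. By Lemma~\ref{l:steer} she agrees with her command.
\end{proof}

\begin{lemma}
\label{l:latch}
If $f_j(y)>f_j(u_{j-1})$, then $f_j(o_j)>f_j(u_{j-1})$.
\end{lemma}

\begin{proof}
By assumption $F_j(u_{j-1},y_j)$ holds. In every test of latch $j$, one of the two literals is false at $(u_{j-1},x)$. Its port does not have colour $1$, by construction or by Lemma~\ref{l:register}(a), so its check has colour $0$. By Lemma~\ref{l:track}(b), every fork takes her incoming value. So does $a$, which is a copy node.

Suppose $m=0$. In topological order, all forks, checks and OR nodes of the track have colour $0$. Hence $a=r=0$, and all readers have colour $0$. Lemma~\ref{l:register}(c) gives $x=y_j$. So circuit (ii) biases $m$ to $1=\neg r$, contradicting Lemma~\ref{l:track}(c).

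Therefore $m=1$. By Lemma~\ref{l:register}, a port has colour $1$ exactly if its literal is true. Consider a clause whose first fork has colour $1$. If the clause is satisfied, the node $p$ of its first true literal has colour $1$ and its last node $q$ has colour $0$. Otherwise all its nodes $p$ have colour $0$ and its last node $q$ has colour $1$. In a clause whose first fork has colour $0$, all checks have colour $0$. It follows that
\[
a=F_j(u_{j-1},x)\qquad\text{and}\qquad r=\neg F_j(u_{j-1},x).
\]
If $F_j(u_{j-1},x)$ were false, we would have $x\ne y_j$. Circuit (ii) would bias $m$ to $0=\neg r$, again contradicting Lemma~\ref{l:track}(c). So $F_j(u_{j-1},x)$ holds and $a=1$. By Lemma~\ref{l:track}(a), $o_j$ consists of the first $n$ bits of $x$. The definition of $F_j$ gives the claim.
\end{proof}

\begin{proof}[of Theorem~\ref{t:key}]
By Lemma~\ref{l:palette}, only the colours $0,1,2$ occur. We show by induction on $j$ that $f_j(u_j)\ge f_j(y)$. For $j=0$ both sides are zero. For $j\ge1$, the induction hypothesis gives
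\[
f_j(y)\le2f_{j-1}(y)+1\le2f_{j-1}(u_{j-1})+1\le f_j(u_{j-1})+1 .
\]
If $f_j(y)\le f_j(u_{j-1})$, we are done because $f(u_j)\ge f(u_{j-1})$. Otherwise Lemma~\ref{l:latch} gives $f_j(u_j)\ge f_j(o_j)\ge f_j(u_{j-1})+1\ge f_j(y)$.

For $j=n$ we obtain $f(u_n)\ge f(y)$. Since $y$ is a best neighbour of $u_n$, the string $u_n$ is a local optimum.
\end{proof}

\section{Individual stability}
\label{s:is}

We begin with the tractable cases. The first adapts the minimum-cut algorithm for $2$-\is from~\cite{GS19}.

\begin{proposition}
\label{p:bip}
\is can be solved in polynomial time if the enemy graph is bipartite, and in particular if there are at most two negative edges.
\end{proposition}

\begin{proof}
If there is no negative edge, put all players together. Otherwise let $S,T$ be a bipartition of the enemy graph. In the graph of positive edges, compute a minimum cut separating $S$ from $T$, and take its two parts as the coalitions. Nobody is with an enemy, so nobody gains by going alone. Every player in $S\cup T$ has an enemy in the other coalition. If any other player gained by switching, the cut would not be minimum.
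\end{proof}

For degree three we replace the weights by small ones. Call positive weights \emph{generic} if different sets of edges have different total weights. Positive integer weights become generic if the weight $w$ of the $i$-th edge is replaced by $2^{|E|+1}w+2^i$. This preserves all strict inequalities between sums of distinct edges.

Under generic weights, the heaviest edge at a node is her \emph{top} edge and the others are \emph{light}. The node is \emph{dominated} if her top edge is heavier than her light edges together, and \emph{balanced} if it is lighter. If the maximum degree is three, a balanced node has exactly two light edges.

\begin{lemma}
\label{l:small}
Given a graph of maximum degree at most three with generic positive weights $w$, one can compute in polynomial time integer weights $w'$ between $1$ and $10|E|+3$ under which each top edge remains strictly heaviest at its node, dominated nodes remain dominated, and balanced nodes remain balanced.
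\end{lemma}

\begin{proof}
We first assign numbers to \emph{half-edges}, that is, to pairs of a node and an incident edge. Give $3$ to every top half-edge, $1$ to the light half-edges at dominated nodes, and $2$ to those at balanced nodes. The required strict inequalities now hold at every node. Each of the following operations at a node preserves them:
\begin{itemize}
\item[(1)] add one to the top half-edge and to one light half-edge;
\item[(2)] at a dominated node, add one to the top half-edge;
\item[(3)] at a balanced node, add one to all three half-edges.
\end{itemize}
We use these operations to make the two halves of every edge equal.

Identify a half-edge $h$ with its unit vector, and let $\bar h$ be the other half of its edge. Write $\equiv$ for equality up to a vector that agrees on the two halves of each edge, so that $\bar h\equiv-h$. We claim that for every $h$, some sequence of operations has sum $\equiv h$ and adds at most $5$ to each half-edge. The halves of an edge initially differ by at most $2$. So at most $2|E|$ such sequences equalise all edges, which proves the lemma.

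Form a digraph on the half-edges, with arcs $h\to\bar k$ and $k\to\bar h$ for each operation (1) on a pair $\{h,k\}$. That operation adds $h+k\equiv h-\bar k$. Hence the operations along a simple path from $h$ to $h'$ have sum $\equiv h-h'$, and they add at most $2$ to each half-edge. Given $h$, let $S$ be a strongly connected component that is reachable from $h$ and that no arc leaves.

If $S$ contains the top half-edge $t$ of a dominated node, take a path from $h$ to $t$ and apply (2). The sum is $\equiv(h-t)+t=h$. If $S$ contains both light half-edges $b,c$ of a balanced node with top half-edge $t$, then $\bar t\in S$. Take paths from $h$ to $b$ and from $\bar t$ to $c$, and apply (3). The sum is
\[
\equiv(h-b)+(\bar t-c)+(b+c+t)\equiv h .
\]

Suppose that neither case occurs. For a node $v$, let $S_v$ be the set of her half-edges in $S$, and let $S'_v$ be the set of her half-edges $k$ with $\bar k\in S$. Giving each half-edge the original weight of its edge, we have
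\[
\sum_v w(S_v)=w(S)=\sum_v w(S'_v).
\]
No arc leaves $S$. So if $S_v$ contains a light half-edge, then $S'_v$ contains the top one, and if $S_v$ contains the top one, then $S'_v$ contains all light ones. At a dominated node, $S_v$ contains only light half-edges, and together they weigh less than the top one. At a balanced node, $S_v$ contains at most one light half-edge, which weighs less than the top one. It may also contain the top one, which weighs less than the two light ones together. Hence $w(S'_v)>w(S_v)$ whenever $S_v\ne\emptyset$. As $S\ne\emptyset$, this contradicts the equality above.
\end{proof}

\begin{theorem}
\label{t:cubic}
\is can be solved in polynomial time on graphs of maximum degree at most three.
\end{theorem}

\begin{proof}
Make the weights of the positive edges generic, and apply Lemma~\ref{l:small} to the graph of these edges. Starting from singletons, perform deviations with respect to $w'$ that are not vetoed, until none is left. No coalition ever contains a negative edge. Each step raises the total $w'$-weight inside coalitions, so there are $O(|E|^2)$ steps.

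We check that the result is individually stable for the generic weights, and hence for the original ones. A player with at most two friends orders the sets of her positive edges in the same way under both weightings. Negative edges affect neither her current utility nor her utility in a coalition that she may enter. So she has no permitted deviation.

A player with three friends has no enemy, and under each weighting she has a unique best coalition. If she is balanced and her two light neighbours are together, it is theirs. Otherwise it is that of her top neighbour. This coalition is the same under both weightings, so she is already in it.
\end{proof}

We now prove the main result.

\begin{theorem}
\label{t:is}
\is is \PLS-complete on graphs of maximum degree four with exactly three negative edges, even when every individually stable outcome has exactly three coalitions. The same graphs give \PLS-completeness of $k$-\is for every $k\ge3$, of \ns, and of \votein for every threshold.
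\end{theorem}

\begin{proof}
Let $G$ be the pinned graph of Theorem~\ref{t:key}. The game $\Gamma(G)$ has maximum degree four and three negative edges. By Lemma~\ref{l:pins}, a solution of \is or $k$-\is separates the supernodes and gives a stable colouring of $G$. By Theorem~\ref{t:key}, every player is with a supernode, and we obtain a solution of the \cf instance. Solutions of \ns and \votein are solutions of \is.
\end{proof}

\begin{corollary}
\label{c:dich}
Fix a graph $D$ without isolated nodes. On games whose enemy graph is isomorphic to $D$, \is is solvable in polynomial time if $D$ is bipartite, and is \PLS-complete otherwise.
\end{corollary}

\begin{proof}
The first case is Proposition~\ref{p:bip}. For the second, let $G$ be as in Theorem~\ref{t:key}. For every three nodes of $D$, take a copy of $G$ and attach its three paths of pins to these nodes as in Section~\ref{s:pins}. Give each edge of $D$ weight $-M$, where $M$ exceeds the total positive weight. In an individually stable outcome no two enemies are together, since either could go alone. As $D$ is not bipartite, some three of its nodes lie in different coalitions. As in Lemma~\ref{l:pins}, their copy of $G$ is stably coloured.
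\end{proof}

\section{Party affiliation with one enemy}
\label{s:oepa}

\pa is tractable at maximum degree three, essentially by Poljak's argument~\cite{Pol95}. To see it here, make the absolute values of the weights generic and apply Lemma~\ref{l:small} to them. A player's gain from switching is a signed sum of these values. Its sign is that of the top term at a dominated node, and the majority sign at a balanced node. So the small weights give the same deviations, and local search ends after $O(|E|^2)$ steps. The degree in the next theorem is therefore optimal.

\begin{theorem}
\label{t:oepa}
\oepa is \PLS-complete on graphs of maximum degree four.
\end{theorem}

\begin{proof}
Call the parties $0$ and $1$. With two parties, an edge of weight $-w$ to a node affects a player's choice exactly as an edge of weight $w$ to a node of the opposite colour would. We make two changes to the construction of Section~\ref{s:key}.

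First, delete every triple $e_1,e_2,e_3$ with its pin and its steering, and join $\bar c_h$ to her check by an edge of weight $-H$. The check then behaves as if her port had colour $1$ exactly when $\bar c_h$ is active. At $\bar c_h$, an active check supports the active colour and a resting check supports the resting colour. So the formula for $g(\bar c_h)$ is unchanged.

Second, all palettes are now $\{0,1\}$. Realise each wire as a path $s,v_1,v_2,t$ without pins, with weights $\alpha$, $\pm(\alpha+\beta)/2$ and $\beta$, taking the minus sign for a swapping wire. The absolute weights decrease along the path, so $v_1=s$ and $v_2=\varphi(s)$, as in Lemma~\ref{l:wire}.

Lemma~\ref{l:palette} is now trivial, and the rest of the proof of Theorem~\ref{t:key} is unchanged. Attach the pins to two supernodes as in Section~\ref{s:pins}. The heavy negative edge between the supernodes puts them in different parties, which we name after them, and the pins follow. The resulting graph has maximum degree four, and its negative edges are pairwise disjoint.
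\end{proof}

\section{Voting-based deviations}
\label{s:vote}

The obstacle for \voteout identified in~\cite{GS19} is to control the number of coalitions, since a player may be unable to leave her friends. We use followers, as~\cite{GS19} does for \votein, but give each follower only one friend. Such a player can leave any coalition that does not contain this friend.

\begin{theorem}
\label{t:voteout}
\voteout is \PLS-complete for every fixed $0\le T_{out}<1$.
\end{theorem}

\begin{proof}
Choose an integer $r\ge1$ with $r/(r+1)\ge T_{out}$. A player may leave her coalition whenever it contains at least $r$ times as many of her enemies as of her friends.

Take a \lmc instance with $n$ nodes and negate its weights. Add supernodes $s$ and $t$, with $r$ followers of $s$ and $r(n+r)$ followers of $t$. By edges of weight $-1$, join every original node to the followers of $s$ and to $r$ of the followers of $t$, and join $s$ to all followers of $t$. Let $W$ exceed the total absolute weight so far. By edges of weight $W$, join every original node to both supernodes and every follower to her supernode. Finally, join $s$ and $t$ by an edge of weight $-(n+r+1)W$.

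Consider a vote-out stable outcome. Every follower is with her supernode, since otherwise she has no friend in her coalition and gains by joining that supernode. If $s$ were with $t$, she would have negative utility, at most $n+r$ friends and at least $r(n+r)$ enemies in her coalition, so she would go alone. Hence $s$ and $t$ are apart. An original node who is with neither has no friend in her coalition and would join $s$.

So there are exactly two coalitions. Each original node has one friend and at least $r$ enemies in her coalition, and may therefore leave. The added players contribute $W-r$ to her utility in either coalition. The outcome thus induces a locally maximum cut.
\end{proof}

\section{Open problems}
\label{s:open}

Theorem~\ref{t:cubic} relies on vetoes to keep negative edges out of coalitions. Without vetoes, a player may accept an enemy in order to be with a friend, and Lemma~\ref{l:small} does not preserve these comparisons. We leave open the complexity of \ns at maximum degree three.

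Our hard instances have many crossing wires, and it would be interesting to know whether Theorem~\ref{t:is} holds for planar graphs. We have also not addressed the two remaining voting problems of~\cite{GS19}, which combine a vote on entering with either a vote or a sum condition on leaving.

\end{document}
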